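# Exact Loopy 2U: Efficient Exact Inference in Multiply Connected Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2U algorithm updates a credal network exactly, in polynomial time, when the variables are binary and the graph has no loops. We show that efficient exact updating extends to binary networks with arbitrarily many loops of arbitrary length. Let $c$ be the largest number of independent loops in a connected bridgeless part of the graph. For every fixed $c$, our algorithm takes polynomial time if either the observations, or the loop nodes whose influence has an ambiguous sign, are at most logarithmic in number. Without either assumption it takes time $\exp(L^{o(1)})$ on inputs of length $L$. Under the exponential time hypothesis, updating is therefore not NP-hard for any fixed $c$, and the degree of our polynomial, which is linear in $c$, has the optimal order. The algorithm rests on a representation result: the products of nonnegative $2\times2$ matrices with positive determinants, each factor chosen from its own finite set, generate a cone with only polynomially many extreme rays.

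*Key words:* credal networks, exact inference, 2U, multiply connected networks, matrix products, computational complexity

## 1. Introduction

*Credal networks* (CNs, Section 2) are Bayesian networks whose conditional probabilities are only known to lie in convex sets. To *update* a CN is to compute tight bounds on a posterior probability. This is NP-hard on polytrees [1], and even on trees with one ternary variable and all other variables binary [2]. The *2U algorithm* [3] takes polynomial time under two conditions: binary variables, and no loops. Antonucci, Sun, de Campos and Zaffalon [4] showed that the first condition can always be met at the expense of the second, since every CN has an equivalent binary version. They treat the resulting loops approximately, by the *loopy 2U* of Ide and Cozman [5] (Section 3).

This raises the question of whether loops really force approximation. In a Bayesian network one loop is harmless: we condition on one of its variables and solve two polytrees [6]. In a CN this fails, because the two polytrees must use the same elements of the credal sets. Information travels around a loop as a table with four entries, and three states already suffice for hardness. One might therefore expect a single loop to be NP-hard.

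In this paper we show that loops are much easier than this suggests. The main step is a representation result (Section 4.1), proved in Appendix A: the exponentially many tables produced along a binary path are nonnegative combinations of a few of them. It leads to an algorithm that we call *exact loopy 2U* (EL2U, Section 4.2).

When boundedly many loops interlock, EL2U is polynomial in two cases. The first allows arbitrary credal sets and logarithmically many observations. The second allows arbitrary evidence and logarithmically many nodes of ambiguous sign. In the remaining case EL2U takes time $O(2^{L^\varepsilon})$ for every $\varepsilon>0$. We also show that the dependence of the degree on the number of interlocking loops is optimal under the *exponential time hypothesis* (ETH) [7] (Section 5).

## 2. Credal Networks

### 2.1. Binary Credal Networks

A *binary CN* consists of a directed acyclic graph whose nodes are binary variables $X_i$, and of a credal set $K(X_i|\pi_i)$ for each node and each configuration $\pi_i$ of its parents $\Pi_i$. Each credal set is an interval for $P(X_i=1|\pi_i)$ with rational endpoints. As in [4], the sets are separately specified and strong independence is assumed.

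A *vertex choice* selects one endpoint of every interval, and so defines a Bayesian network $P$. Given a queried variable $X_q$ and evidence $X_E=x_E$, updating is the computation of

$$\underline P(x_q|x_E):=\min_P \frac{P(x_q,x_E)}{P(x_E)} \tag{1}$$

and of the corresponding maximum. Here $P$ ranges over the vertex choices with $P(x_E)>0$, of which we assume there is at least one. Zero probabilities are allowed.

We write $|E|$ for the number of observed variables and $L$ for the length of the input in bits. Tables are listed in full, so $\sum_i2^{|\Pi_i|}\le L$. We may assume that the graph is connected.

### 2.2. Loop Components

Ignore the directions of the arcs. A *bridge* is an arc that lies on no loop. Deleting the bridges splits the graph into its *loop components*, which the bridges join in a tree. The *loop number* is

$$c:=\max\,(\text{arcs}-\text{nodes}+1),$$

where the maximum is over the loop components.

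Thus $c=0$ for polytrees, and $c\le1$ exactly when no two loops share a node. A bound on $c$ does not limit the number of loops in the network, their lengths, or the indegrees.

## 3. 2U and Its Extensions

The *cone* generated by finitely many nonnegative vectors is the set of their nonnegative combinations. One vector from each *extreme ray* suffices to generate it. The others can be removed by linear programming, an operation we call *pruning*.

Equation (1) is a ratio of linear functions, so only the cone of the possible messages along an arc matters. In a binary polytree this cone is planar and has at most two extreme rays. These are the lower and upper messages of 2U. Loopy 2U [5] and its generalization [4] pass the same messages on graphs with loops, where they are no longer exact.

Exact algorithms that propagate and prune larger sets of tables are classical [8, 9], but the sets may grow exponentially. Mauá, de Campos and Zaffalon [10] obtained a fully polynomial approximation scheme for bounded treewidth and bounded numbers of states. Its cost is polynomial in the reciprocal of the error, so it does not give exact bounds efficiently. We know of no earlier subexponential bound for exact updating of binary CNs with a single long loop.

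The closest work on matrices is that of Wu and He [11], who count the vertices of the convex hull of the images of a vector under products from a fixed set. They prove polynomial bounds for special sets, such as two $2\times2$ matrices with a common eigenvector or with entries in $\{0,1\}$. We consider cones of whole matrices, and arbitrary sets that change with the position.

## 4. Matrix Products & EL2U

### 4.1. The Representation Result

Let $\mathcal S_1,\dots,\mathcal S_n$ be nonempty sets of at most $m$ nonnegative $2\times2$ matrices each. Call a set *ambiguous* if it contains both a matrix of positive determinant and one of negative determinant.

**Theorem 1.** *Let $\mathcal C$ be the cone generated by the products $M_n\cdots M_1$ with $M_t\in\mathcal S_t$.*

*(a) If $h$ of the sets are ambiguous, then $\mathcal C$ has $O(2^hR^4)$ extreme rays, where $R:=\sum_t|\mathcal S_t|^2$.*

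*(b) For $n\ge2$ and any $h$, it has at most $(2m)^{2^{O(\sqrt{\log n})}}$ extreme rays.*

*(c) If all the matrices are column-stochastic, or all are row-stochastic, it has at most $12n^4m$ extreme rays.*

The implied constants are absolute. For example, $n$ pairs of matrices with positive determinants have $2^n$ products, and $O(n^4)$ of these generate all the others.

Both the use of cones and the dimension are essential. Take $\mathcal S_t=\{\mathrm{diag}(p_t,1),\mathrm{diag}(1,p_t)\}$ with distinct primes $p_t$. The products lie on a hyperbola, so their convex hull has $2^n$ vertices. Adding a third diagonal entry equal to one gives a cone of $3\times3$ matrices with $2^n$ extreme rays.

Part (a) is the substantial one. Its proof was guided by the Lorentzian geometry of $2\times2$ matrices, as in Mess's treatment of earthquakes [12], but uses no result from that theory. Part (c) adapts Gusfield's halving argument for parametric shortest paths [13].

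### 4.2. EL2U

Let every arc carry a binary value. Given a vertex choice, the *potential* of $X_i$ is the following function of the values $\pi_i$ on its incoming arcs and $y_1,y_2,\dots$ on its outgoing arcs:

$$\sum_{x_i}P(x_i|\pi_i)\,[x_i\text{ agrees with }x_E]\prod_j[y_j=x_i].$$

The potential of a set of nodes is the product of their potentials, summed over the values of the arcs inside the set. The cone of the set is generated by its potentials under all vertex choices. Disjoint sets make their choices independently, and combining potentials is bilinear. Hence generators for a union are obtained by combining generators for its parts.

Give $X_q$ an additional outgoing arc with no head, and regard it as a bridge. The potential of the whole network is then the vector $P(X_q,x_E)$. The extreme rays of its cone give the two bounds in Equation (1).

Root the tree of loop components at the additional arc. Each component has one *exit*, the bridge towards the root. Its other bridges are *entries*. An arc is *open* if it lies in the component or is its exit. A node with exactly two open arcs, both in the component, is a *thread node*, and the other nodes are *junctions*. A *thread* is a maximal path of thread nodes.

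EL2U visits the components from the leaves to the root. For each entry it already knows the cone of the nodes beyond that entry, given by at most two *messages*. It then performs three steps.

1. **Nodes.** Combine each node with its entries. First multiply the messages from children pointwise, pruning to at most two vectors after each multiplication. Then take, in every possible way, one of these vectors and one message from each parent entry. For each configuration of the open parents, set the corresponding intervals either all to their lower or all to their upper endpoints. The resulting potentials form the *list* of the node.
2. **Threads.** The list of a thread node consists of $2\times2$ matrices. Multiply the lists along each thread, pruning after every multiplication.
3. **Exit.** Combine one generator for each thread and each junction in every possible way. Prune the resulting vectors to at most two messages.

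The endpoints in Step 1 suffice. Indeed, let $y$ configure the open parents and $z$ the other parents, and let $\nu(z)\ge0$ be the product of the chosen parent messages. The potential is affine in the numbers $\sum_z\nu(z)P(X_i=1|y,z)$. These vary independently for different $y$, and their extremes are attained at the stated endpoints. Thus EL2U is exact.

The algorithm follows the classical pattern of propagation and pruning. What is new is the bound on its running time.

## 5. Complexity Issues

Call a thread node *ambiguous* if its list is. Let $h$ be the largest number of ambiguous nodes in a loop component.

This number can be bounded by inspecting the network. Call an arc $X_j\to X_i$ *signed* if

$$P(X_i=1|X_j=1,z)-P(X_i=1|X_j=0,z)$$

is always nonnegative, or always nonpositive, over all vertex choices and all configurations $z$ of the other parents. This is a qualitative influence in the sense of Wellman [14].

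If both open arcs of a thread node are outgoing, its matrices are diagonal. If exactly one is incoming, each determinant is a nonnegative combination of the differences above. So a thread node can be ambiguous only if both its open arcs point into it, or if the one that does is unsigned.

**Theorem 2.** *EL2U updates every binary CN exactly. For a computable function $f$, its running time is at most*

$$f(c)\cdot2^{O(\min\{h,|E|\})}\cdot L^{O(c+1)}, \tag{2}$$

*and also at most*

$$f(c)\cdot\exp\big((c+1)\,2^{O(\sqrt{\log L})}\big). \tag{3}$$

**Proof.** Every stored table is the potential of an actual vertex choice, so its entries have polynomial bit length. Pruning takes time polynomial in $L$ and the length of the list. A component with one node is handled in polynomial time.

In any other component all degrees are at least two, and their excesses over two sum to at most $2c-2$. There are therefore at most $2c-1$ junctions, each with at most $2c+1$ open arcs, and at most $3c-2$ threads. The list of a junction has at most $2L\cdot2^{2^{2c+1}}$ elements. That of a thread node $X_i$ has at most $32\cdot2^{|\Pi_i|}$, so $R=O(L^2)$ on every thread.

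Theorem 1(a) bounds every pruned list in Step 2 by $O(2^{h'}L^8)$, where $h'$ counts the ambiguous nodes of the thread. Step 3 combines $O(c)$ lists, summing over $O(c)$ arcs for each combination. This proves (2) with $h$ in the exponent. Using Theorem 1(b) instead proves (3).

It remains to prove (2) with $|E|$ in the exponent. Call a thread node *informed* if it is observed, or if an observed node lies beyond one of its outgoing entries. A component has at most $|E|$ informed nodes. At an uninformed node, all messages from children are identically one. Its matrices are thus multiples of stochastic matrices if one open arc is incoming, and multiples of the all-ones matrix if both are.

Consider an initial part of a thread, with $k$ informed nodes. If it includes an all-ones factor, its products are $uv^{\mathsf T}$, with $u$ and $v$ chosen independently from subsets of the nonnegative quadrant. Its cone then has at most four extreme rays.

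Otherwise it has at most $k$ nodes with two incoming open arcs, and hence at most $k+1$ with two outgoing ones. It therefore consists of $O(k+1)$ single nodes and directed paths of uninformed nodes. By Theorem 1(c), each such path is equivalent to one set of $L^{O(1)}$ matrices. Theorem 1(a), applied to these $O(k+1)$ sets, gives $2^{O(k)}L^{O(1)}$ extreme rays. The rest of the count is unchanged. ∎

**Corollary 1.** *Fix $c$. Updating binary CNs of loop number at most $c$ takes polynomial time whenever $\min\{h,|E|\}=O(\log L)$. Without this condition it takes time $\exp(L^{o(1)})$, so it is not NP-hard unless ETH fails.*

For instance, suppose that the loops are node-disjoint and that each consists of two directed paths of signed arcs. Then $c\le1$ and $h\le1$. Updating is polynomial for any evidence and any credal sets outside the loops. The results also apply to non-binary CNs through the exact binarization of [4], with the parameters measured on the binarized network.

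The degree in (2) has the right order. The proof is a grouped version of the partition reduction in [2].

**Theorem 3.** *Unless ETH fails, no algorithm updates binary CNs in time $f(c)L^{o(c)}$, even when $h=0$ and $|E|=c$.*

**Proof.** The partition problem asks whether $k$ positive integers, with sum $T$, can be given signs that make their sum zero. By sparsification [7] and the standard reduction from 3-SAT, ETH excludes algorithms taking $2^{\delta k}$ times a polynomial, for some $\delta>0$.

Represent each sign by a root with interval $[0,1]$. Divide the integers into $c$ groups of size at most $\lceil k/c\rceil$, and let $s_j$ be the signed sum of group $j$. Put $\varepsilon:=1/(4T^2)$ and $r_j:=1+\varepsilon s_j$.

Add two uniform roots $X_1,X_2$, and a queried child that is true exactly when both are zero. For each $j$, add a child of $X_1$, $X_2$ and the roots of group $j$. It is true with probability $\frac12r_j^{X_2-X_1}$, and is observed to be true. The loop number is $c$. The matrices of the observed nodes are singular, so $h=0$.

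A vertex choice gives the posterior $1/(2+r+r^{-1})$, where $r:=\prod_jr_j$. This decreases with $|\ln r|$. Moreover,

$$\Big|\ln r-\varepsilon\sum_js_j\Big|\le\varepsilon^2T^2=\varepsilon/4.$$

So $|\ln r|\le\varepsilon/4$ for a partition, and $|\ln r|\ge3\varepsilon/4$ otherwise. Comparing the upper posterior with its value at $r=1+\varepsilon/2$ decides the instance. The length of the network is $2^{k/c}$ times a polynomial, so a large enough constant $c$ contradicts ETH. ∎

## 6. Conclusions

Efficient exact inference in credal networks extends well beyond binary polytrees. One ternary variable makes a tree NP-hard, whereas under ETH no bounded number of interlocking loops does the same to a binary network. The reason is that products of $2\times2$ matrices generate cones with few extreme rays.

We have not proved a polynomial bound when one loop component has both many ambiguous nodes and many informed nodes. Such a bound would follow if the factor $2^h$ in Theorem 1(a) could be replaced by a polynomial. We have neither optimized the exponents nor tested EL2U numerically.

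## A. Proofs

### A.1. Words and Cells

For $2\times2$ matrices put $\langle A,B\rangle:=\frac12\mathrm{tr}(AB)$, and let $A^\circ$ be the traceless part of $A$. For vectors put $x\wedge y:=\det(x,y)$. For traceless matrices put $A\times B:=\frac12(AB-BA)$. Then

$$AB=\langle A,B\rangle I+A\times B,\qquad A\times(B\times C)=\langle A,B\rangle C-\langle A,C\rangle B,$$

and $\langle A\times B,C\rangle$ is alternating. In particular, orthogonal traceless matrices anticommute. Orthogonal complements are taken within the real traceless matrices. If $A$ is traceless, then $x\wedge Ay$ is symmetric in $x,y$, and

$$\langle A,M^{-1}\rangle=-\langle A,M\rangle\quad\text{whenever }\det M=1. \tag{4}$$

A *test* is a real traceless $G$ with $G^2=\pm I$. Every invertible real traceless matrix is a positive multiple of a test. We write $e^{xG}=C_G(x)I+S_G(x)G$, where $(C_G,S_G)$ is $(\cosh,\sinh)$ or $(\cos,\sin)$.

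Until Section A.4, assume that the sets $\mathcal S_t$ consist of real matrices of determinant one, and that $(M^{-1}M')^\circ$ is invertible for distinct $M,M'$ in the same set.

A *word* $w$ chooses one matrix at each position of a range of consecutive positions. Its product is $P(w)$. Its *cell* is the set of traceless $A$ such that

$$\langle A,P(w)^{-1}P(w')\rangle>0\quad\text{for every other word }w'\text{ on the same positions.}$$

Cells are convex and closed under positive scaling. By (4), the cells of distinct words on the same positions are disjoint. Changing only a part of $w$ gives the following property.

**Heredity.** Let $A$ be in the cell of $w$, and let $P$ be the product of a prefix of $w$. Then $PAP^{-1}$ is in the cell of every subword that starts right after this prefix.

### A.2. Ordered Families

Fix a test $U$, with $U^2=\mu^2I$ and $\mu\in\{1,\mathrm i\}$. Let $a,b$ be eigenvectors for $\mu,-\mu$, real if $\mu=1$ and conjugate if $\mu=\mathrm i$. The functionals $M\mapsto a\wedge Ma$ and $M\mapsto b\wedge Mb$ are independent and vanish on $I$ and $U$. So each $A\in U^\perp$ satisfies

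$$\langle A,M\rangle=\frac{\alpha\,a\wedge Ma-\beta\,b\wedge Mb}{2\mu},$$

where $\alpha,\beta$ are real if $\mu=1$ and conjugate if $\mu=\mathrm i$. The matrix $A$ is invertible exactly when $\alpha\beta\ne0$. Replacing $A$ by $e^{-\theta U}Ae^{\theta U}$ replaces $(\alpha,\beta)$ by $(e^{-2\mu\theta}\alpha,e^{2\mu\theta}\beta)$.

Fix an invertible $A\in U^\perp$. An *ordered family* consists of distinct words $w_1,\dots,w_N$ on positions $1,\dots,n$, and reals $\theta_1<\dots<\theta_N$, such that $e^{-\theta_kU}Ae^{\theta_kU}$ is in the cell of $w_k$. If $\mu=\mathrm i$, we also require $\theta_N-\theta_1\le\pi/48$.

Define $T\in U^\perp$ by $\langle T,M\rangle=\frac12(\alpha\,a\wedge Ma+\beta\,b\wedge Mb)$. Since $T$ and $A$ span $U^\perp$, we have $T\times A=\rho U$ with $\rho\neq0$.

At *time* $t\in\{0,\dots,n\}$, the *prefix* of $w_k$ consists of its first $t$ choices. Let $P_k$ be their product, and put $Q_k:=P_ke^{-\theta_kU}$. Leaving the time implicit, define

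$$A_k:=Q_kAQ_k^{-1},\quad T_k:=Q_kTQ_k^{-1},\quad U_k:=T_k\times A_k,\quad a_k:=Q_ka,\quad b_k:=Q_kb.$$

For a test $G$, define

$$d_{kl}:=\alpha\,a_k\wedge a_l,\quad d'_{kl}:=\beta\,b_k\wedge b_l,\quad g_{kl}:=\alpha\,a_k\wedge Ga_l,\quad g'_{kl}:=\beta\,b_k\wedge Gb_l,$$

$$\sigma_k(G):=\langle A_k,G\rangle=\frac{g_{kk}-g'_{kk}}{2\mu},\qquad\tau_k(G):=\langle T_k,G\rangle=\frac{g_{kk}+g'_{kk}}2,$$

$$Y_k:=G\times U_k=\tau_k(G)A_k-\sigma_k(G)T_k. \tag{5}$$

When $\mu=\mathrm i$, primed quantities are the conjugates of unprimed ones.

We need two identities. With the nonzero real constant $\kappa:=\rho^2\mu^2/(\alpha\beta(a\wedge b)^2)$,

$$\langle Y_k,U_l\rangle=\kappa\,(d_{kl}g'_{kl}+d'_{kl}g_{kl}),\qquad\langle Y_k,Y_k\rangle=\kappa\,g_{kk}g'_{kk}. \tag{6}$$

For the first, let $x\otimes y$ be the map $z\mapsto(z\wedge y)x$. Modulo $I$, the matrices $U_k$ and $U_l$ equal $2\rho\mu/(a\wedge b)$ times $a_k\otimes b_k$ and $b_l\otimes a_l$, respectively. The commutator of these two maps is

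$$(b_l\wedge b_k)\,a_k\otimes a_l-(a_k\wedge a_l)\,b_l\otimes b_k.$$

Now use $\langle Y_k,U_l\rangle=\langle G,U_k\times U_l\rangle$ and $\mathrm{tr}(G(x\otimes y))=-x\wedge Gy$. This computation holds for any $Q_l$ of determinant one. Taking $Q_l=e^{xG}Q_k$ and differentiating at $x=0$ gives the second identity.

Let $\eta$ be the sign of $\kappa$. It depends neither on the time nor on the test. We say that $G$ is *positive* on an interval $\mathcal I$ of indices, at a given time, if the following hold.

* **(P1)** $\tau_k(G)>0$ for all $k\in\mathcal I$.
* **(P2)** $\eta\langle Y_k,U_l\rangle>0$ whenever $k<l$ in $\mathcal I$ have different prefixes.
* **(P3)** There are $Y\in G^\perp$ with $Y^2=\eta I$ and nondecreasing reals $x_k$, $k\in\mathcal I$, such that $Y_k$ is a positive multiple of $e^{2x_kG}Y$. Different prefixes have different $x_k$. If $G^2=-I$, any two $x_k$ differ by less than $\pi/4$.

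**Lemma 1.** *For every time and test $G$, the indices of an ordered family can be partitioned into at most $500$ intervals with the following property. If an interval contains two different prefixes, and $\sigma_k(G)$ is neither positive throughout it nor negative throughout it, then $G$ or $-G$ is positive on it.*

**Proof.** Let $k<l$ and $\delta:=\theta_l-\theta_k$. If the prefixes are equal, then $d_{kl}=d'_{kl}=0$. Otherwise heredity and (4), applied to $P_k^{-1}P_l$, give

$$\frac{e^{\mu\delta}d_{kl}-e^{-\mu\delta}d'_{kl}}{\mu}>0>\frac{e^{-\mu\delta}d_{kl}-e^{\mu\delta}d'_{kl}}{\mu}.$$

For $\mu=1$ this forces $d_{kl},d'_{kl}>0$. For $\mu=\mathrm i$ it forces $d_{kl}\ne0$ and $|\arg d_{kl}|<\delta\le\pi/48$.

It follows that, for $j<k<l$,

$$a_k=\xi a_j+\xi'a_l, \tag{7}$$

where $\xi,\xi'$ are not both zero, and each nonzero one has argument at most $\pi/24$ in absolute value. Indeed, if $d_{jl}\ne0$, take $\xi=d_{kl}/d_{jl}$ and $\xi'=d_{jk}/d_{jl}$. If $d_{jl}=0$, then all three prefixes coincide, because cells are convex and disjoint. In that case $a_k=e^{-\mu(\theta_k-\theta_j)}a_j$. The analogue of (7) holds for the $b_k$.

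Let $\ell$ be a complex linear form. Divide $\mathbb C$ into $25$ classes: zero, and $24$ sectors of angle $\pi/12$. Cut off the interval from the first index $j$ to the last index $l$ for which $\ell(a_l)$ is in the class of $\ell(a_j)$, and repeat. This gives at most $25$ intervals. By (7), on each of them the values $\ell(a_k)$ are all zero, or are all nonzero and lie in a sector of angle $\pi/6$.

Factor the symmetric form as $x\wedge Gy=\ell(x)\ell'(y)+\ell'(x)\ell(y)$. Superimpose the four partitions for $\ell,\ell'$ and $a,b$. On each of the at most $100$ resulting intervals, the $g_{kl}$ are all zero, or are all nonzero and lie in a sector of angle $\pi/3$. The same holds for the $g'_{kl}$.

Consider an interval satisfying the hypothesis of the lemma. It contains two independent $a_k$ and two independent $b_k$, so the zero cases are excluded. If $\mu=1$, the hypothesis on $\sigma_k(G)$ makes the signs of $g$ and $g'$ agree. If $\mu=\mathrm i$, it makes their sectors meet the real axis. After possibly replacing $G$ by $-G$, all $g_{kl}$ and $g'_{kl}$ thus have arguments in $[-\pi/3,\pi/3]$. This gives (P1). By (6), it also gives (P2) and $\eta\langle Y_k,Y_k\rangle>0$.

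Finally, $\langle Y_k,U_l\rangle=\langle Y_k,G^{-1}Y_l\rangle$, and the right side is an alternating form on the plane $G^\perp$. By (P2), the vectors $Y_k$ turn monotonically through less than a half-turn. Equal prefixes give equal vectors.

Divide $G^\perp$ into four open quadrants and four rays. Use the two isotropic lines if $G^2=I$, and two orthogonal lines if $G^2=-I$. The $Y_k$ visit at most five of these pieces, consecutively, and we cut the interval accordingly. Left multiplication by $e^{2xG}$ is a hyperbolic or ordinary rotation of $G^\perp$. On each piece we can therefore write the $Y_k$ as in (P3), with the required range of $x_k$. Then $\eta\langle Y_k,U_l\rangle$ is a positive multiple of $S_G(2x_l-2x_k)$, so (P2) gives the required order. ∎

### A.3. Counting the Words

Fix times $s\le t$ and an interval $\mathcal I$. Let $G$ be positive on $\mathcal I$ at time $s$, and let $H$ be positive on $\mathcal I$ at time $t$. Quantities involving $G$ are taken at time $s$, and those involving $H$ at time $t$.

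Call $k$ a *turn* if $k,k+1\in\mathcal I$, the words $w_k,w_{k+1}$ have different prefixes at time $s$ and agree on positions $s+1,\dots,t$, and

$$\sigma_k(G)>0>\sigma_{k+1}(G),\qquad\sigma_k(H)\le0\le\sigma_{k+1}(H).$$

**Lemma 2.** *There are at most four turns.*

**Proof.** Write $Y_j,Y,x_j$ for the objects in (P3) that belong to $G$, and $Y'_j,Y',y_j$ for those that belong to $H$. The matrices $A_j$ and $U_j$ below are taken at time $s$.

*One turn.* Let $k$ be a turn, and let $B$ be the common product on positions $s+1,\dots,t$. For $j\in\{k,k+1\}$ put

$$\tilde H:=B^{-1}HB,\qquad\tilde Y_j:=B^{-1}Y'_jB,\qquad\Delta_j:=\sigma_j(G)\tau_j(H)-\sigma_j(H)\tau_j(G).$$

By (P1), $\Delta_k>0>\Delta_{k+1}$. Equation (5) gives

$$\Delta_jA_j=\sigma_j(G)\tilde Y_j-\sigma_j(H)Y_j,\qquad\langle\tilde H,Y_j\rangle=-\Delta_j,\qquad\langle G,\tilde Y_j\rangle=\Delta_j.$$

In particular, for both values of $j$,

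$$A_j\text{ is a nonzero nonnegative combination of }Y_j\text{ and }\tilde Y_j. \tag{8}$$

The matrices

$$Z:=|\Delta_{k+1}|Y_k+\Delta_kY_{k+1},\qquad\tilde Z:=|\Delta_{k+1}|\tilde Y_k+\Delta_k\tilde Y_{k+1}$$

are orthogonal to both $G$ and $\tilde H$. These two are independent, since only $G$ is orthogonal to $Y_k$. Hence $Z$ and $\tilde Z$ are proportional. By (P2), their inner products with $U_{k+1}$ both have sign $\eta$, so the factor is positive.

By (P3), after a positive rescaling of $Z$,

$$Z=e^{uG}Ye^{-uG},\quad BZB^{-1}=e^{vH}Y'e^{-vH},\qquad x_k<u<x_{k+1},\quad y_k<v<y_{k+1}.$$

Put $B_0:=e^{-vH}Be^{uG}$ and $H_0:=B_0^{-1}HB_0$. Then $B_0YB_0^{-1}=Y'$, and $H_0$ is orthogonal to $Y$. The positive number $\langle\tilde H,Y_{k+1}\rangle$ is a positive multiple of $S_G(2x_{k+1}-2u)\langle H_0,GY\rangle$. Therefore

$$\langle H_0,GY\rangle>0. \tag{9}$$

*Two turns.* Let $k<l$ be turns, and mark the objects of $l$ with hats. The matrix $\Gamma:=B_0^{-1}\hat B_0$ commutes with $Y$, so

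$$\Gamma=\gamma_0I+\gamma_1Y,\qquad\gamma_0^2-\eta\gamma_1^2=1.$$

These matrices form a group, which is a circle or the two branches of a hyperbola. If there are five turns, we can thus choose two with $\gamma_0>0$.

Since $H_0$ anticommutes with $Y$, we have $\hat H_0=\Gamma^{-1}H_0\Gamma=H_0\Gamma^2$. Hence $H_0+\hat H_0=2\gamma_0H_0\Gamma$. Inequality (9) for both turns gives

$$\zeta:=\langle H_0\Gamma,GY\rangle>0.$$

Using $\langle\Gamma,GY\rangle=\langle H_0\Gamma,Y\rangle=0$, we obtain

$$F(p,q):=\langle e^{qH_0}\Gamma,e^{pG}Y\rangle=\eta\gamma_1\,C_G(p)C_H(q)+\zeta\,S_G(p)S_H(q). \tag{10}$$

Substitute $B=e^{vH}B_0e^{-uG}$ and $\hat B=e^{\hat vH}B_0\Gamma e^{-\hat uG}$, and recall that $Y$ anticommutes with $G$ and $H_0$. This gives

$$\langle B^{-1}\hat B,e^{2xG}Y\rangle=F(2x-u-\hat u,\ \hat v-v),$$

$$\langle\hat BB^{-1},e^{2yH}Y'\rangle=F(u-\hat u,\ v+\hat v-2y).$$

We have $x_k<u<\hat u<x_{l+1}$ and $y_k<v<\hat v<y_{l+1}$. By (P3), at all arguments used below $C_G$ and $C_H$ are positive, while $S_G$ and $S_H$ have the sign of their argument.

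Heredity gives $\langle A_k,B^{-1}\hat B\rangle\ge0$. By (8), at least one of

$$F(2x_k-u-\hat u,\ \hat v-v),\qquad F(u-\hat u,\ v+\hat v-2y_k)$$

is nonnegative. In each of these the two arguments have opposite signs. So (10) implies $\eta\gamma_1>0$.

Heredity and (4) also give $\langle A_{l+1},B^{-1}\hat B\rangle\le0$. By (8) for the turn $l$, at least one of

$$F(2x_{l+1}-u-\hat u,\ \hat v-v),\qquad F(u-\hat u,\ v+\hat v-2y_{l+1})$$

is nonpositive. In each of these the two arguments have the same sign. So (10) implies $\eta\gamma_1<0$, a contradiction. ∎

**Lemma 3.** *Fix tests $U,V$ and a range of positions. Only $O(R^2)$ words $w$ on this range have in their cell a matrix $A$ with*

$$\langle A,U\rangle=0,\qquad\langle P(w)AP(w)^{-1},V\rangle=0.$$

**Proof.** Number the positions $1,\dots,n$, and assume that there are at least two such words. Choose one matrix $A$ for each. These are nonzero and lie on distinct rays of $U^\perp$.

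If $\mu=1$, four rays are singular, and the others form four orbits under conjugation by $e^{-\theta U}$. If $\mu=\mathrm i$, all rays form one orbit of period $\pi$. Apart from at most four words, we thus obtain at most $48$ ordered families. It suffices to bound one of them. Note that $\sigma_k(V)=0$ at time $n$.

For each position $r$ and each ordered pair of distinct $M,M'\in\mathcal S_r$, consider two tests, normalized by positive factors:

$$G^-:=(M^{-1}M')^\circ\ \text{ at time }r-1,\qquad G^+:=(M'M^{-1})^\circ\ \text{ at time }r.$$

Apply Lemma 1 to each of these tests, and to $V$ at time $n$. Discard the $O(R)$ indices $k$ for which some partition separates $k$ from $k+1$. We show that every remaining $k<N$ is a turn.

Let $r$ be a position where $w_k$ chooses $M$ and $w_{k+1}$ chooses $M'\ne M$. Conjugation by either $M$ or $M'$ takes $G^-$ to $G^+$. So the two tests give the same values of $\sigma_k$, $\sigma_{k+1}$ and $\tau_k$. Heredity and (4) give $\sigma_k>0>\sigma_{k+1}$. Call $r$ *forward* if $\tau_k>0$.

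The first position where the words differ is forward. Indeed, their prefixes agree before it. With $\delta:=\theta_{k+1}-\theta_k$, this gives

$$\sigma_{k+1}(G^-)=C_U(2\delta)\,\sigma_k(G^-)-S_U(2\delta)\,\tau_k(G^-),$$

and both $C_U(2\delta)$ and $S_U(2\delta)$ are positive.

List the positions where the words differ, and let $s$ end the initial run of forward ones. Let $G$ be its test $G^+$. By Lemma 1 and $\tau_k(G)>0$, this test is positive on its interval containing $k$.

If the list has a next position, call it $t+1$, and let $H$ be the negative of its test $G^-$. This position is not forward, so Lemma 1 shows that $H$ is positive on its interval containing $k$. If there is no next position, take $t=n$, and let $H$ be whichever of $\pm V$ is positive there.

In both cases $k$ is a turn on the intersection of the two intervals. There are $O(R)$ choices of a test together with one of its intervals, hence $O(R^2)$ choices of two. Lemma 2 gives $N=O(R^2)$. ∎

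### A.4. Proof of Theorem 1

**Part (a).** Every extreme ray is spanned by a product, and remains extreme in the cone of any subfamily containing that product. We may therefore cover the products by subfamilies and add the bounds.

*Reduction to the assumptions of Section A.1.* Fix a singular nonnegative matrix at one position. The products using it have the form $uv^{\mathsf T}$, with $u$ and $v$ chosen independently from subsets of the nonnegative quadrant. They contribute at most four rays. So all singular matrices can be removed at a total cost of $4R$.

Next fix the sign of the determinant at each ambiguous position. This gives at most $2^h$ subfamilies, and we consider one of them. Let $J$ swap the two coordinates. Replace $\mathcal S_t$ by $J^{i_t}\mathcal S_tJ^{i_{t-1}}$, choosing $i_t\in\{0,1\}$ so that all determinants become positive. The number of extreme rays does not change.

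For each extreme ray there is a linear functional that is negative on the products on that ray and positive on all other products. These inequalities survive a small real perturbation of the matrices. So does the positivity of the sum of the entries of each product, which keeps the cone pointed.

Choose the perturbation so that distinct words have nonproportional products, and so that every $(M^{-1}M')^\circ$ with distinct $M,M'$ in one set is invertible. This only requires avoiding the zeros of finitely many nonzero polynomials. Each of the functionals is negative on some extreme ray of the new cone, spanned by a word that lay on its original ray. Hence the number of extreme rays does not decrease.

Finally, scale all determinants to one. If $P(w)$ spans an extreme ray, there is a matrix $D$ with $\langle D,P(w)\rangle=0<\langle D,P(w')\rangle$ for all $w'\ne w$. Then $DP(w)$ is in the cell of $w$. It remains to count the words with nonempty cells.

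*Cells that meet a plane.* Fix a test $U$ and a starting position. We count the words whose cell meets $U^\perp$, adding positions at the end one at a time. By heredity, each such word extends a shorter one.

Suppose that $w$ has two such extensions, by $M$ and by $M'$. Their cells contain matrices $A,A'\in U^\perp$, both of which lie in the cell of $w$. With $V:=(M^{-1}M')^\circ$ and $P:=P(w)$,

$$\langle PAP^{-1},V\rangle>0>\langle PA'P^{-1},V\rangle.$$

A convex combination of $A$ and $A'$ therefore satisfies both conditions of Lemma 3. So each pair $M,M'$ increases the count by $O(R^2)$. There are at most $R$ pairs over all positions. Thus, on any range of positions, $O(R^3)$ cells meet $U^\perp$.

*All cells.* Now add positions at the beginning, one at a time. Suppose that $w$ has two extensions with nonempty cells, by $M$ and by $M'$. Take $A$ and $A'$ in these cells. Both $MAM^{-1}$ and $M'A'M'^{-1}$ lie in the cell of $w$, and their inner products with $U:=(M'M^{-1})^\circ$ have opposite signs. So the cell of $w$ meets $U^\perp$. Each pair therefore increases the count by $O(R^3)$, and the total is $O(R^4)$.

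**Part (b).** Fix $k\ge2$. Let $N_j\ge1$ be the largest possible number of extreme rays for $k^j$ sets of at most $m$ matrices, so that $N_0\le m$. Cut the positions into $k$ equal blocks, and replace each block by generators of its extreme rays. Part (a) gives

$$N_j=O\big(2^k(kN_{j-1}^2)^4\big),\qquad\text{so}\qquad\log_2N_j\le8^j\big(\log_2m+O(k)\big).$$

Take $j:=\lceil\sqrt{\log_2n}\rceil$ and $k:=2^j$. Then $k^j\ge n$, and padding with identity matrices gives the claim.

**Part (c).** By transposition, assume that the matrices are column-stochastic. Such a matrix acts on the vectors $(p,1-p)$, $p\in\mathbb R$, as an affine map of $p$. Extreme rays correspond to vertices of the polygon spanned by the coefficient pairs of the composed maps. Every vertex gives a linear piece of the upper or the lower envelope of these maps.

Consider two consecutive blocks whose polygons have $v_1$ and $v_2$ vertices. Let $\overline f$ and $\underline f$ be the envelopes of the first block. Let $\varphi$ and $\psi$ be the upper envelopes of the nondecreasing and of the decreasing vertex maps of the second. The upper envelope of the composition is

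$$\max\{\varphi\circ\overline f,\ \psi\circ\underline f\},$$

where a term is omitted if there are no maps of its kind.

Each term is convex. It has at most $v_1+2v_2$ pieces, because a convex or concave function crosses each level at most twice. The maximum of two convex piecewise linear functions has no more pieces than the two have together. The lower envelope is treated in the same way. So the composed polygon has at most $4v_1+8v_2$ vertices. Repeated halving gives the bound $12^{\lceil\log_2n\rceil}m\le12n^4m$. ∎
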